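# A sharp threshold for the Hebbian development of ocular dominance columns from independent random weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation-based Hebbian models attribute ocular dominance (OD) columns to the fastest growing mode of a linear instability. Oster observed that their interaction kernel contains a δ component, usually dropped, which makes the outcome sensitive to the initial weights. We keep this component and analyze the full constrained dynamics of $N$ neurons on a fixed patch of cortex. The lateral kernel is symmetric and analytic, with gain $g\le N^{o(1)}$. The initial weights are independent, with a symmetric, regular density.

Let $\tau$ be the mean time an uncoupled neuron takes to become monocular. For a fixed initial distribution we prove a sharp threshold at $g=\log N/(2\tau)$. Below it, all but $o(N)$ neurons keep their initial eye preference, so the map is salt-and-pepper despite the instability. Above it, all but $o(N)$ neurons segregate into macroscopic domains that form an equilibrium of the classical model without the δ component. Both eyes are represented if excitation and inhibition balance. For positive semidefinite kernels we also resolve the critical window: development is all-or-none, and columns appear with an explicit limiting probability. When the initial amplitude vanishes at most polynomially in $N$, the same threshold holds, with column formation proved for diverging gain and for fixed weak gain.

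## 1 Introduction

In the primary visual cortex (V1) of the macaque, neurons that prefer the same eye are gathered into columns. This arrangement is not universal. In the mouse, cells with different eye preferences are largely intermingled [1], with only a weak spatial clustering [2]. Among normal squirrel monkeys, some individuals have well-defined columns and others have almost none [3]. A theory of development should therefore say when columns form at all, as well as how they are spaced [4].

The standard theory rests on Hebbian competition between the eyes [5, 6, 7]. One linearizes about the binocular state, finds the fastest growing mode, and expects the bounds on the weights to freeze that mode into the adult map. In a laminar model of OD columns and cytochrome oxidase (CO) blobs, Oster [8] pointed out a difficulty. A neuron responds directly to its own input, so the effective interaction is a δ function plus a smooth lateral kernel. The δ term destabilizes other modes, which compete with the columnar mode until the weights saturate. Oster estimated the competition with the uniform mode, and seeded his simulations with spatially filtered noise to control it.

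The δ term also amplifies the private bias of every single neuron. In this paper we determine whether these private biases or the collective mode prevail. The mode starts a factor $N^{-1/2}$ behind. Only neurons that are still binocular feed it, and its total relative amplification turns out to be $e^{g\tau}$. Theorem 1 shows that, for a fixed distribution of independent initial weights, comparing these two factors gives the exact threshold. In particular, no fixed gain produces columns as $N\to\infty$. Theorem 2 shows that for positive semidefinite kernels and diverging gain the transition is discontinuous. Networks with identical parameters then develop either complete segregation or none.

The analysis has two parts. Until the lateral drive is as strong as the self-drive, the $N$ equations reduce exactly to one equation for a smooth field, which we follow through its amplification. After that, monocular neurons can switch eyes. We show by a monotonicity formula that this starts an avalanche which carries the network to macroscopic order.

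Transitions between salt-and-pepper and columnar layouts have previously been obtained from wiring optimization, by Chklovskii and Koulakov [9] and by Weigand, Sartori and Cuntz [10]. Those studies compare arrangements of neurons and do not follow the Hebbian dynamics. Miller and MacKay [7] showed that subtractive normalization drives almost all weights to their bounds. The growth of microscopic noise into a Gaussian pattern has been treated rigorously for phase separation [11, 12], and our linear stage is in the same spirit. Our avalanche argument adapts the monotonicity of the Rayleigh quotient [13] and Łojasiewicz's length estimate [14] to a flow with constraints. We know of no earlier derivation of the threshold or of the law in the critical window.

## 2 Developmental model

### 2.1 Hebbian dynamics with the δ component

Place $N$ neurons at points $x_1,\dots,x_N$ of a cortical patch $\Sigma$. As in [8], the steady activity is $G(w_LI_L+w_RI_R)$, where $w_{L,R}$ are the feedforward weights and $I_{L,R}$ the inputs. The response matrix has a direct part and a lateral part,
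$$G_{ij}=\delta_{ij}+N^{-1}R(x_i,x_j).$$
Same-eye and opposite-eye input correlations are $C_SQ$ and $C_DQ$, with $C_S>C_D$ and $Q(x,x)=1$.

Subtractive normalization conserves $w_L+w_R$, which we take to be the same for all neurons. Set $u=(w_L-w_R)/(w_L+w_R)$ and write $RQ=gk$. After rescaling time, the Hebb rule is
$$\dot u_i=u_i+h(x_i),\qquad h=gKu,\qquad Ku(x)=\frac1N\sum_j k(x,x_j)u_j. \tag{2.1}$$
The exception is that $\dot u_i=0$ if $u_i=\pm1$ and the right side points out of $[-1,1]$. We call neuron $i$ *monocular* if $|u_i|=1$ and *binocular* otherwise.

The first-order model of [8] has $R=\varepsilon J$, where $J$ is the lateral connectivity. Large gains can be realized without any expansion. If the matrix $\mathsf R=(R(x_i,x_j)/N)$ is positive semidefinite, the lateral matrix $\mathsf R(I+\mathsf R)^{-1}$ has spectrum in $[0,1)$. It defines a stable network whose response is exactly $I+\mathsf R$.

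### 2.2 Mathematical formulation

We assume the following throughout.

1. $\Sigma$ is a flat two-dimensional torus, or a compact connected domain with smooth boundary in such a torus or in the plane. Its area measure $dx$ is normalized to have mass 1.
2. The kernel $k$ is symmetric and real analytic near $\Sigma\times\Sigma$. The associated integral operator, also written $k$, has largest eigenvalue 1. Let $\psi_1,\dots,\psi_n$ be an orthonormal basis of that eigenspace and $\Pi$ the orthogonal projection onto it.
3. The $x_i$ are uniform on $\Sigma$, and $u_i(0)=\eta\xi_i$. All the $x_i$ and $\xi_i$ are independent. The $\xi_i$ have an even density $\rho$ that is supported in $[-1,1]$, is Lipschitz on that interval, and has $\rho(0)>0$.
4. The amplitude and gain may depend on $N$, with $N^{-O(1)}\le\eta\le1/2$ and $0<g\le N^{o(1)}$.

Periodized Mexican hats built from Gaussians are included, as is uniform initial noise. An uncoupled neuron becomes monocular at time $\log(1/|u_i(0)|)$, whose mean is
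$$\tau=\mathbb E\log\frac1{|u_i(0)|}=\log\frac1\eta+\mathbb E\log\frac1{|\xi|}.$$

For vectors, let $\langle u,v\rangle=N^{-1}\sum u_iv_i$, and let $|u|_1$ and $|u|_2$ be the corresponding normalized norms. Functions in such expressions are evaluated at the $x_i$. Put
$$F(u)=u+gKu,\qquad E(u)=\tfrac12\langle u,F(u)\rangle .$$
Let $V(u)$ be $F(u)$ with the outward components at the bounds set to zero.

Equation (2.1) is a Lipschitz perturbation of a maximal monotone flow. By the standard theory [15], it has a unique Lipschitz solution, continuous in the initial data, with right derivative $V(u)$. Hence $\dot E=|\dot u|_2^2$ almost everywhere. By LaSalle's principle, every limit point of $u(t)$ as $t\to\infty$ is an equilibrium. We call these limit points *final states*.

### 2.3 Statement of results

For $L\ge1$ define
$$\mathcal F_L=\{k\varphi:\ \|\varphi\|_\infty\le1,\ \|k\varphi\|_\infty\ge1/L\}.$$
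This is a compact family of nonzero analytic functions, independent of $N$. With suprema taken over final states $u$, let
$$d_0=\sup_u\frac{\#\{i:u_i\ne\operatorname{sgn}\xi_i\}}N,\qquad d_L=\sup_u\inf_{f\in\mathcal F_L}\frac{\#\{i:u_i\ne\operatorname{sgn}f(x_i)\}}N .$$
Given events $\mathcal B_N$, we say that development on $\mathcal B_N$ is

- *salt-and-pepper* if $\mathbb P(\mathcal B_N\cap\{d_0>\varepsilon\})\to0$ for every $\varepsilon>0$;
- *columnar* if $\lim_{L\to\infty}\limsup_N\mathbb P(\mathcal B_N\cap\{d_L>\varepsilon\})=0$ for every $\varepsilon>0$.

If no event is mentioned, it is the whole sample space.

In the first case the adult map is essentially a field of independent coin tosses. In the second it consists of pure macroscopic domains. If excitation and inhibition balance, meaning $\int k(x,y)\,dx=0$, then every $f\in\mathcal F_L$ has mean zero and both eyes own territory. Without balance, the definition also allows one eye to take the whole patch.

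**Theorem 1 (threshold).** *Let $\Lambda=2g\tau/\log N$.*

*(a) If $\limsup\Lambda<1$, or more generally if $(1+g)e^{g\tau}/\sqrt N\to0$, development is salt-and-pepper.*

*(b) If $\liminf\Lambda>1$ and $g\to\infty$, development is columnar. This remains true if the functions $f$ in $d_L$ are required to satisfy $f=k(\operatorname{sgn}f)$.*

*(c) If $\liminf\Lambda>1$ and $g$ is fixed with $g\sup_x\int|k(x,y)|\,dy<1$, development is columnar.*

For fixed $\eta$, the condition $\liminf\Lambda>1$ forces $g\to\infty$, so (a) and (b) cover both sides of the threshold. The equation in (b) says that $\operatorname{sgn}f$ is a saturated equilibrium of the classical continuum model without the δ component.

Let $\zeta_1,\dots,\zeta_n$ be independent standard normal variables, and put
$$\Psi=(\mathbb E\xi^2)^{1/2}\sum_{l}\zeta_l\psi_l,\qquad \Gamma=\frac{2\rho(0)\,g\,e^{g\tau}}{\sqrt N},\qquad t_0=\inf\{t:\|h(\cdot,t)\|_\infty\ge1\}.$$

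**Theorem 2 (all-or-none transition).** *Suppose that $k$ is positive semidefinite, $g\to\infty$ and $\Gamma\to\gamma\in[0,\infty]$. Then development is columnar on $\{t_0<\infty\}$ and salt-and-pepper on $\{t_0=\infty\}$. Moreover,*
$$\mathbb P(t_0<\infty)\longrightarrow\mathbb P\big(\gamma\|\Psi\|_\infty>1\big).$$

## 3 Analysis of model

We write $\|\cdot\|$ for the norm of $C^2(\Sigma)$. The letters $c$ and $C$ denote positive constants independent of $N$, and $N$ is always large. From now on $\delta=N^{-1/6}$. By assumption 4, any fixed power of $g$ times any positive power of $\delta$ tends to zero.

### 3.1 Exact reduction

Let $[z]_a=\max(-a,\min(a,z))$, and define
$$a(t)=\frac{e^{-t}}\eta,\qquad\theta(x,t)=\int_0^ta(s)h(x,s)\,ds .$$
The function $z=(\xi_i+\theta(x_i))/a$ solves $\dot z=z+h(x_i)$ with $z(0)=u_i(0)$. While $|h|\le1$, it cannot re-enter $(-1,1)$ after leaving, and a monocular neuron stays at its bound. So for $t\le t_0$,
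$$u_i=\frac{[\xi_i+\theta(x_i)]_a}{a},\qquad\dot\theta=gK[\xi+\theta]_a. \tag{3.1}$$

We shall use the deterministic functions
$$p(t)=\mathbb P(|\xi|<a(t)),\qquad S(t)=\int_0^tp,\qquad b(t)=\frac{e^{gS(t)}}{\sqrt N},\qquad A(t)=\frac{g\,p(t)\,b(t)}{a(t)} .$$
Here $p$ is the binocular fraction in the absence of coupling, so $S(\infty)=\tau$. Also $c\min(1,a)\le p\le C\min(1,a)$, and $p/a\to2\rho(0)$ as $a\to0$. Finally,
$$\int_{-a}^a|\rho(y-z)-\rho(y)|\,dy\le Cp|z|\qquad(a\le2,\ |z|\le\tfrac12). \tag{3.2}$$
For $a\le1/2$ this follows from the Lipschitz condition. For $a\ge1/2$ it holds because $\rho$ has bounded variation.

### 3.2 Sampling fluctuations

**Lemma 1.** *With probability tending to 1, the following holds simultaneously for all Lipschitz functions $\varphi,q$ on $\Sigma$ and all $\Omega:\mathbb R\to\mathbb R$ of bounded variation:*
$$\Big|\frac1N\sum_j\varphi(x_j)\,\Omega(\xi_j+q(x_j))-\int\varphi\;\mathbb E\,\Omega(\xi+q)\,dx\Big|\le C\delta\,(\|\varphi\|_\infty+\operatorname{Lip}\varphi)(1+\operatorname{Lip}q)(\|\Omega\|_\infty+\operatorname{Var}\Omega).$$

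*Proof.* Partition $\Sigma\times[-1,1]$ by a product grid of mesh $N^{-1/5}$ into $O(N^{3/5})$ cells $B$. Let $\pi_B$ and $\hat\pi_B$ be their true and empirical probabilities. Then
$$\mathbb E\sum_B|\hat\pi_B-\pi_B|\le\sum_B\sqrt{\pi_B/N}\le CN^{-1/5}.$$
So $\sum_B|\hat\pi_B-\pi_B|\le\delta$ with probability tending to 1. On that event, the sampling error of any bounded function $\Phi(x,\xi)$ is at most $\delta\|\Phi\|_\infty+\sum_B\pi_B\operatorname{osc}_B\Phi$.

Fix a spatial cell. The ranges of $\xi+q(x)$ over the cells above it lie in intervals with overlap at most $C(1+\operatorname{Lip}q)$. The oscillations of $\Omega$ on these intervals therefore sum to at most $C(1+\operatorname{Lip}q)\operatorname{Var}\Omega$. Each $\pi_B$ is at most $CN^{-1/5}$ times the area of its spatial cell, and $\operatorname{osc}_B\varphi\le CN^{-1/5}\operatorname{Lip}\varphi$. Summing gives the bound. ∎

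The noise that seeds the pattern is $Z(t)=\sqrt N\,K[\xi]_{a(t)}$. It is a normalized sum of independent centered functions. Its second moment in $H^4(\Sigma)\subset C^2(\Sigma)$ gives $\mathbb E\|Z(t)\|\le Cp(t)$. For $t\le\log(1/\eta)$ we have $Z(t)=Z(0)$ and $p=1$. Therefore
$$Y:=\int_0^\infty ge^{-gS}\|Z-pZ(0)\|\,dt\qquad\text{satisfies}\qquad\mathbb EY\le C\eta^g .$$
Note that $\eta^g\to0$ whenever $g\tau\to\infty$. By the central limit theorem,
$$\Psi_N:=\Pi Z(0)=\sum_l\psi_l\,N^{-1/2}\sum_j\xi_j\psi_l(x_j)$$
converges in law to $\Psi$.

Call a sequence of samples with $N\to\infty$ *regular* if:

- the bound of Lemma 1 holds for each sample;
- $\|Z(0)\|$ and $\eta^{-g}Y$ are bounded;
- $\Psi_N$ converges to a nonzero limit, which we again denote by $\Psi$.

By tightness, there are events of probability arbitrarily close to 1 such that every sequence of samples drawn from them has a regular subsequence. The norm of the Gaussian field has no atoms. So in Theorem 2 we may also arrange that $\gamma\|\Psi_N\|_\infty$ stays away from 1 on these events.

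It now suffices to argue deterministically. We show that every regular sequence, with any choice of final states, has a subsequence on which all but $o(N)$ neurons follow the asserted pattern. That pattern is either $\operatorname{sgn}\xi_i$, or $\operatorname{sgn}f(x_i)$ for one fixed $f\in\bigcup_L\mathcal F_L$. If a probabilistic assertion failed, we could choose samples from the above events with $d_0>\varepsilon$, or with $d_L>\varepsilon$ and $L\to\infty$, and obtain a contradiction. The limit in Theorem 2 follows in the same way once we show that, along regular sequences, $t_0<\infty$ exactly when $\gamma\|\Psi\|_\infty>1$.

Fix a regular sequence. Constants may depend on it.

### 3.3 Amplification of the collective mode

**Lemma 2.** *There is $\beta>0$ such that, uniformly over finite $t\le t_0$ with $b(t)\le\beta\max(1,a(t))$,*
$$\|\theta\|\le Cb+Cg\delta,\qquad\|h\|\le CA+o(1). \tag{3.3}$$
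*If $g\tau\to\infty$, then also*
$$\|\theta-b\Psi\|\le b\,\omega+Cg\delta,\qquad\|h-A\Psi\|\le A\,\omega+o(1), \tag{3.4}$$
*where $\omega=o(1)+Ce^{-cgS}+Cb\,\mathbf 1_{\{a\le2\}}$.*

*Proof.* Since $b$ increases and $a$ decreases, the times in question form an initial interval. Suppose for the moment that $\|\theta\|\le\frac14\max(1,a)$, and write
$$[\xi+\theta]_a-[\xi]_a=\theta\int_0^1\mathbf 1_{\{|\xi+s\theta|<a\}}\,ds .$$
Apply Lemma 1 with $\varphi(y)=\partial_x^\alpha k(x,y)\theta(y)$ for $|\alpha|\le2$. If $a>2$, the indicator is identically 1 and we take $\Omega=1$, $q=0$. If $a\le2$, we take $\Omega=\mathbf 1_{(-a,a)}$, $q=s\theta$, and use (3.2). In both cases (3.1) becomes
$$\dot\theta=gp\,k\theta+\frac{gZ}{\sqrt N}+gD,\qquad\|D\|\le C\|\theta\|\big(\delta+p\|\theta\|\mathbf 1_{\{a\le2\}}\big). \tag{3.5}$$

The operator $k$ is compact and self-adjoint on $L^2$, and it maps $L^2$ boundedly into $C^2$. From $e^{rk}=I+k\int_0^re^{sk}ds$ we get $e^{rk}=e^r\Pi+O(e^{(1-c)r})$ as operators on $C^2$. Duhamel's formula then gives
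$$\frac{\theta(t)}{b(t)}=e^{-gS(t)}\int_0^{gS(t)}e^{rk}Z(0)\,dr+O(Y)+O\Big(\int_0^t\frac{g\|D\|}b\Big).$$
The first term is $\Psi_N+O(e^{-cgS})$. Let $M(t)=\sup_{s\le t}\|\theta(s)\|/b(s)$. Since $\dot b=gpb$, the last integral is at most
$$Cg\delta tM+CM^2\,b(t)\mathbf 1_{\{a(t)\le2\}} .$$

Let $T$ be the time at which $a=\delta$, so $T=O(\log N)$. For $t\le T$ we have shown that $M\le C_0+o(1)M+C\beta M^2$. For small $\beta$, continuity gives $M\le2C_0$, which also maintains the provisional bound on $\|\theta\|$. The estimates for $\theta$ follow for $t\le T$.

For $t>T$, the trivial bound $\|h\|\le Cg$ gives $\|\theta(t)-\theta(T)\|\le Cg\delta$. Also $g(S(t)-S(T))\le Cg\delta$. So the estimates for $\theta$ persist.

Finally, $h=gK[\xi+\theta]_a/a$. For $a\le2$, apply Lemma 1 with $\Omega=[\,\cdot\,]_a/a$, noting that $\mathbb E[\xi+z]_a=pz+O(pz^2)$ by (3.2). For $a>2$, apply it separately to $\xi/a$ and $\theta/a$. This yields, in $C^2$,
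$$h=\frac{gp}a\Big(k\theta+O\big(\|\theta\|^2\mathbf 1_{\{a\le2\}}\big)\Big)+O(g\delta).$$
Since $k\Psi=\Psi$ and $p/a\le C$, the estimates for $h$ follow. ∎

### 3.4 Development of salt-and-pepper maps

If $t_0=\infty$, then (3.1) gives $u_i(t)\to\operatorname{sgn}\xi_i$ whenever $|\xi_i|>\|\theta(\cdot,\infty)\|_\infty$. By Lemma 1, we therefore have $d_0\to0$ provided that $t_0=\infty$ and $\theta(\cdot,\infty)\to0$.

*Proof of Theorem 1(a).* Here $(1+g)b(\infty)\to0$. This includes the case $\limsup\Lambda<1$, because $b(\infty)=N^{(\Lambda-1)/2}$. Lemma 2 applies at all times up to $t_0$, and $A\le Cgb(\infty)\to0$. By (3.3), both $h$ and $\theta$ are uniformly $o(1)$. In particular $t_0=\infty$. ∎

From here through Section 3.7 we assume $g\to\infty$. At times when $A$ is below any fixed constant, $b\le C\max(1,a)/g$, so Lemma 2 applies. At those times $Ae^{-cgS}\to0$ as well, because $A\le Cge^{gS}/\sqrt N$. Hence
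$$\|h-A\Psi\|\to0\quad\text{uniformly over times }t\le t_0\text{ at which }A\text{ is bounded}. \tag{3.6}$$
Furthermore,
$$A(t)=\Gamma\,\frac{p}{2\rho(0)a}\,\exp\Big(-g\int_t^\infty p\Big). \tag{3.7}$$
Thus $A(\infty)=\Gamma$. Treating $a\le g^{-1/2}$ and $a\ge g^{-1/2}$ separately shows that $\sup_tA=(1+o(1))\Gamma$.

If $\limsup\Gamma\|\Psi\|_\infty<1$, then (3.6) gives $t_0=\infty$. Also $b(\infty)=O(1/g)$, so $\theta(\cdot,\infty)\to0$. This is the salt-and-pepper part of Theorem 2.

### 3.5 The state at the onset of switching

Now suppose that $\liminf\Gamma\|\Psi\|_\infty>1$. This covers the remaining case of Theorem 2, and it holds in Theorem 1(b). Since $A(0)\to0$, (3.6) gives
$$t_0<\infty,\qquad A(t_0)\|\Psi\|_\infty\to1,\qquad h(\cdot,t_0)\to\psi:=\Psi/\|\Psi\|_\infty\ \text{ in }C^2 .$$

Put $p_0=p(t_0)$ and pass to a subsequence on which $p_0\to p_*$. If $p_*=0$, then $\int_{t_0}^\infty p=(1+o(1))p_0$, and (3.7) gives
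$$(1+o(1))\,gp_0=\log(\Gamma\|\Psi\|_\infty)+o(1).$$
This has two consequences:

- In all cases $gp_0\ge c$, and so $\delta=o(p_0)$.
- In Theorem 1(b) we have $\log\Gamma\ge g\tau(1-1/\Lambda)\ge cg$, so there $p_*>0$.

Let $y=u(t_0)$ and let $U$ be the set of neurons that are binocular at time $t_0$. Uniformly over functions $\varphi$ with bounded Lipschitz norm,
$$\langle\varphi,\mathbf 1_U\rangle=p_0\int\varphi+o(p_0),\qquad\langle\varphi,y\mathbf 1_U\rangle=o(p_0), \tag{3.8}$$
$$N^{-1}\#\{i:0<1-|y_i|\le s\}\le Cp_0s+C\delta\qquad(s>0). \tag{3.9}$$
If $p_*=0$ and $\varphi\ge0$, then for each choice of sign
$$\langle\varphi,\mathbf 1_{\{y=\pm1\}}\rangle\ge\tfrac13\int\varphi-C\delta . \tag{3.10}$$

To verify these, note that $\|\theta\|=o(\max(1,a))$ at $t_0$, by (3.3). If $a>2$, then $y_i=\xi_i/a+o(1)$ lies in $[-3/4,3/4]$ and $p_0=1$, so (3.8) and (3.9) follow directly from Lemma 1. If $a\le2$, use (3.2) and Lemma 1 with $q=\theta$. For $\Omega(z)$ take, in turn, $\mathbf 1_{\{|z|<a\}}$, $(z/a)\mathbf 1_{\{|z|<a\}}$, $\mathbf 1_{\{a(1-s)\le|z|<a\}}$ and $\mathbf 1_{\{\pm z\ge a\}}$.

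### 3.6 The avalanche

At time $t_0$ the smoothed map $Ku$ is only of size $1/g$. The next lemma gives conditions under which it grows to order one.

**Lemma 3.** *Suppose there are a state $z\in[-1,1]^N$, a time $t_1$ and a number $\ell_1$ with the following properties.*

*(i) $\|gKz\|_\infty\le C$. For $1/g\le s\le1$, at most a fraction $Cs$ of the neurons have $0<1-|z_i|\le s$.*

*(ii) $c/g\le\ell_1\le C/g$ and $|u(t_1)-z|_2\le\ell_1$. For a constant $c_1>0$,*
$$E(u(t_1))-E(z)-|V(z)|_2\,\ell_1\ge c_1g\ell_1^2 .$$

*Then any choice of final states has a subsequence along which $u_i=\operatorname{sgn}f(x_i)$ for all but $o(N)$ neurons, where $f=k(\operatorname{sgn}f)\ne0$.*

*Proof.* For $t\ge t_1$ set
$$v=u-z,\qquad\ell=\ell_1+\int_{t_1}^t|\dot u|_2,\qquad W=E(u)-E(z)-|V(z)|_2\,\ell .$$
Then $|v|_2\le\ell$. Since $E$ is quadratic,
$$2\big(E(u)-E(z)\big)=\langle F(z),v\rangle+\langle F(u),v\rangle .$$
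The vector $F(z)-V(z)$ points outward at the bounds of $z$, where $v$ points inward. So the first term is at most $|V(z)|_2\ell$.

The second term is at most $|\dot u|_2\ell$ plus a contribution from neurons with $|u_i|=1$. For these, $|F_i(u)|\le C+Cg|v|_1\le Cg\ell$. Suppose $\ell<1$ and put $s=\ell^{2/3}\ge1/g$. A neuron with $|u_i|=1$ and $0<|v_i|\le s$ has $0<1-|z_i|\le s$. By (i),
$$\frac1N\sum_{|u_i|=1}|v_i|\le Cs^2+\frac{\ell^2}s\le C\ell^{4/3}.$$
Combining these bounds gives
$$\ell\big(|\dot u|_2-|V(z)|_2\big)\ge2W-C_1g\ell^{7/3}. \tag{3.11}$$

Now $\dot\ell=|\dot u|_2$ and $\dot W=(|\dot u|_2-|V(z)|_2)\dot\ell$. Therefore
$$\frac d{dt}\Big(\frac W{\ell^2}+3C_1g\,\ell^{1/3}\Big)\ge0\qquad\text{while }\ell<1 .$$
Fix $\ell_*<1$ with $3C_1\ell_*^{1/3}\le c_1/2$. While $\ell\le\ell_*$ we have $W\ge c_1g\ell^2/2$, and (3.11) then gives $\dot\ell\ge c_1g\ell/2$. So $\ell$ reaches $\ell_*$. Since $E(z)\ge-C$ and $E$ never decreases, every final state has $E(u)\ge cg$. Hence $\|Ku\|_\infty\ge\langle u,Ku\rangle\ge c$.

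Along a subsequence, the measures $N^{-1}\sum u_j\delta_{x_j}$ converge weakly to $\varphi\,dx$ with $|\varphi|\le1$. Then $Ku\to f=k\varphi$ uniformly, and $f\ne0$. Since $f$ is analytic and $\Sigma$ is connected, the zero set of $f$ has area zero.

At an equilibrium, $u_i=\operatorname{sgn}h(x_i)$ whenever $|h(x_i)|>1$. Because $g\to\infty$, this gives $u_i=\operatorname{sgn}f(x_i)$ wherever $|f(x_i)|$ exceeds any fixed positive number. Thus there are only $o(N)$ exceptions, and $\varphi=\operatorname{sgn}f$ almost everywhere. ∎

### 3.7 Development of columns at large gain

It remains to verify the hypotheses of Lemma 3. In both cases below $\varepsilon$ is a small fixed number, and the constants in $O(\varepsilon)$ do not depend on it.

*Case I: many neurons are still binocular ($p_*>0$).* Take $z=y$. Condition (i) follows from (3.9) and the definition of $t_0$. The velocity at time $t_0$ is $e=V(y)=(y+h(\cdot,t_0))\mathbf 1_U$. By (3.8),
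$$Ke\to p_*\psi\ \text{ uniformly},\qquad\langle e,Ke\rangle\to p_*^2\int\psi^2>0 .$$
In particular $c\le|e|_2\le2$.

Let $t_1=t_0+\varepsilon/g$ and $v=u(t_1)-y$. While $\|h\|_\infty\le2$, all speeds are at most 3. So on $[t_0,t_1]$ each neuron moves by at most $3\varepsilon/g$, and $h$ and every $F_i$ change by $O(\varepsilon)$. This maintains $\|h\|_\infty\le2$. The neurons fall into three groups:

- Those starting more than $3\varepsilon/g$ from the bounds have $v_i=(\varepsilon/g)(e_i+O(\varepsilon))$.
- Those starting at a bound have $e_i=0$ and $v_i=O(\varepsilon^2/g)$. They move only if $F_i(y)=O(\varepsilon)$.
- The rest form a fraction $o(1)$, by (3.9).

Consequently $v=(\varepsilon/g)(e+r)$ with $|r|_2=O(\varepsilon)$, and $\langle F(y),v\rangle=\langle e,v\rangle+O(\varepsilon^3/g)$. We also have
$$|e|_2|e+r|_2\le\langle e,e+r\rangle+\tfrac12|r|_2^2,\qquad E(y+v)-E(y)\ge\langle F(y),v\rangle+\tfrac g2\langle v,Kv\rangle .$$
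Together these give
$$E(y+v)-E(y)-|e|_2|v|_2\ge\frac{\varepsilon^2}{2g}\big(\langle e,Ke\rangle-O(\varepsilon)\big).$$
For small $\varepsilon$ this is condition (ii) with $\ell_1=|v|_2$. No positivity of $k$ was used, so Theorem 1(b) is proved.

*Case II: almost all neurons are monocular ($p_*=0$).* This case arises only in Theorem 2, so $k$ is positive semidefinite. The few binocular neurons slowly push $\|h\|_\infty$ above 1, and we show that the switching of monocular neurons then sustains itself.

Use the fast time $\sigma=g(t-t_0)$, with derivatives denoted by primes. Define
$$w=g(u-y)\mathbf 1_{U^c},\qquad z=u-w/g,\qquad\bar h=gKz,\qquad m=|w|_1 .$$
Then $h=\bar h+Kw$, $w'=\dot u\mathbf 1_{U^c}$ and $\bar h'=K(\dot u\mathbf 1_U)$. Since $y_iw_i=-|w_i|$, the rescaled energy gain is
$$\mathcal W:=g\big(E(u)-E(z)\big)=\langle\bar h,w\rangle-m+\tfrac12\langle w,Kw\rangle+\frac{|w|_2^2}{2g},$$
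and $\mathcal W'=|w'|_2^2+\langle\bar h',w\rangle$.

Let $\sigma_1$ be the first time at which $m=\varepsilon$ or $p_0\sigma=\varepsilon$. We work on $[0,\sigma_1]$, where $t-t_0\le\varepsilon/(gp_0)=O(\varepsilon)$.

*Step 1: the binocular neurons push along $\psi$.* While $\|h\|_\infty\le2$, we have $\|\bar h'\|\le Cp_0$ and hence $\|h-\psi\|=O(\varepsilon)$. So this estimate holds on all of $[0,\sigma_1]$, and every neuron moves by $O(\varepsilon)$. By (3.9), all but $O(\varepsilon p_0N)$ members of $U$ stay off the bounds. For those, $\dot u_i=y_i+\psi(x_i)+O(\varepsilon)$. By (3.8),
$$\bar h'=p_0\big(\psi+O(\varepsilon)\big). \tag{3.12}$$

A neuron with $w_i\ne0$ has at some time experienced $-y_ih(x_i)>1$. Therefore $\psi(x_i)w_i\ge|w_i|/2$ for all $i$, and (3.12) gives $\langle\bar h',w\rangle\ge0$. The kernel $k-\psi\otimes\psi/\int\psi^2$ is positive semidefinite, and $\int\psi^2\le1$. We conclude that
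$$\mathcal W'\ge|w'|_2^2,\qquad\langle w,Kw\rangle\ge\langle\psi,w\rangle^2\ge m^2/4. \tag{3.13}$$

*Step 2: switching raises the peak of $h$.* Let $\nu=(\|h\|_\infty-1)_+$. By Cauchy–Schwarz and (3.13), $|w|_2^2\le\sigma\mathcal W\le g\mathcal W$. Hence
$$\nu m\ge\langle h,w\rangle-m=\mathcal W+\tfrac12\langle w,Kw\rangle-\frac{|w|_2^2}{2g}\ge\frac{\mathcal W}2+\frac{m^2}8 .$$
Also (3.12) gives $\nu\ge p_0\sigma/2-Cm-o(1)$. It follows that
$$\mathcal W\le C,\qquad\nu\ge m/8,\qquad\nu\ge\tfrac12\sqrt{\mathcal W},\qquad\nu\ge c\,p_0\sigma-o(1). \tag{3.14}$$

*Step 3: a raised peak causes more switching.* The function $h$ is bounded in $C^2$. Its gradient vanishes at an interior maximum of $|h|$, and its tangential derivative vanishes at a boundary maximum. So if $\nu>0$, then $|h|\ge1+\nu/2$ on a set of area at least $c\nu^{3/2}$.

A neuron with $y_i=-1$ and $h(x_i)>1$ has speed at least $h(x_i)-1$, and symmetrically for $y_i=1$. By (3.10),
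$$|w'|_2^2\ge\tfrac13\int(|h|-1)_+^2-C\delta\ge c\,\nu^{7/2}-C\delta. \tag{3.15}$$

*Step 4: the state at $\sigma_1$.* From here on, constants may depend on $\varepsilon$. We establish three facts.

First, $p_0\sigma_1\to0$. Otherwise $p_0\sigma_1\ge2\kappa>0$ along a subsequence. Then (3.13)–(3.15) bound $\mathcal W'$ below by a positive constant on $[\kappa/p_0,2\kappa/p_0]$. The length of this interval tends to infinity, which contradicts $\mathcal W\le C$.

Second, $\mathcal W(\sigma_1)\ge c$. By the first fact, $m(\sigma_1)=\varepsilon$. Since $|m'|\le3$, we have $\nu\ge\varepsilon/16$ during the last $\varepsilon/6$ units of fast time. The claim follows from (3.13) and (3.15).

Third, $|w(\sigma_1)|_2\le C_2$ for some constant $C_2>0$. On the initial interval where $\mathcal W\le\sqrt\delta$, Cauchy–Schwarz gives $\int|w'|_2\le(\sigma_1\sqrt\delta)^{1/2}$. This tends to zero because $\sigma_1\le Cg$. Afterwards, (3.14) and (3.15) give $|w'|_2\ge c\,\mathcal W^{7/8}$, so
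$$|w'|_2\le\frac{\mathcal W'}{|w'|_2}\le C\,\mathcal W^{-7/8}\,\mathcal W' .$$
The integral of the right side is bounded, since $\mathcal W\le C$.

Now take $z=z(\sigma_1)$, $t_1=t_0+\sigma_1/g$ and $\ell_1=C_2/g$. By (3.12) and the first fact, $\|gKz\|_\infty\le1+o(1)$. Outside $U$, the state $z$ is at its bounds and the inward force is $o(1)$. The set $U$ contains only $O(p_0N)$ neurons. Thus $|V(z)|_2\to0$, and the second and third facts give condition (ii).

A neuron with $0<1-|z_i|\le s$ lies in $U$ and has $1-|y_i|\le s+3\sigma_1/g$. By (3.9), such neurons form a fraction at most
$$Cp_0s+Cp_0\sigma_1/g+C\delta\le Cs\qquad(s\ge1/g).$$
This gives condition (i). Lemma 3 applies in both cases, and Theorem 2 is proved. ∎

### 3.8 Development of columns at weak gain

*Proof of Theorem 1(c).* By Lemma 1 and the hypothesis on $g$,
$$\|h\|_\infty\le g\sup_xN^{-1}\sum_j|k(x,x_j)|<1 .$$
So $t_0=\infty$ and (3.1) holds for all time.

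For $a\ge1$ we have $b=\eta^{-g}N^{-1/2}a^{-g}$, and $\liminf\Lambda>1$ gives $\eta^{-g}N^{-1/2}\to\infty$. Hence there is a time $t_1$ with $b(t_1)=\beta a_1$, where $a_1=a(t_1)\to\infty$. By (3.4), $\theta(\cdot,t_1)/a_1\to\beta\Psi$.

The rescaled field $\Theta_N(s)=\theta(\cdot,t_1+s)/a_1$ solves $\partial_s\Theta_N=gK[\xi/a_1+\Theta_N]_{e^{-s}}$. By Lemma 1 and Gronwall's inequality, it converges uniformly for bounded $s$ to the solution of
$$\partial_s\Theta=g\,k[\Theta]_{e^{-s}},\qquad\Theta(0)=\beta\Psi .$$
Both derivatives are $O(e^{-s})$, so the convergence extends to $s=\infty$.

Write $\Theta=k\varphi$, where $\varphi(0)=\beta\Psi$ and $\partial_s\varphi=g[\Theta]_{e^{-s}}$. Then $\varphi$ converges uniformly as $s\to\infty$, and
$$\frac d{ds}\int\varphi\,k\varphi=2g\int\Theta\,[\Theta]_{e^{-s}}\ge0 .$$
The integral $\int\varphi\,k\varphi$ is initially positive, so $f=\Theta(\infty)$ is nonzero. It is analytic, and a positive multiple of it lies in some $\mathcal F_L$.

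By (3.1), $u_i(t)\to\operatorname{sgn}\big(\xi_i/a_1+\Theta_N(\infty)(x_i)\big)$ whenever the argument is nonzero. This sign equals $\operatorname{sgn}f(x_i)$ for all but $o(N)$ neurons. ∎

## 4 Applications

### 4.1 An explicit transition curve

Fix $\eta$, let $k$ be positive semidefinite, and parametrize the gain by a fixed $s\in\mathbb R$ through
$$g\tau=\tfrac12\log N-\log\log N+s .$$
Then $\gamma=\rho(0)e^s/\tau$. The transition therefore occupies a window of gains of bounded width, although the threshold itself diverges.

For example, take uniform initial noise, so that $\tau=1+\log(1/\eta)$, $\rho(0)=1/2$ and $\mathbb E\xi^2=1/3$. Take a convolution kernel on a torus whose Fourier transform is maximal at a single pair of opposite nonzero wavevectors. Then $\|\Psi\|_\infty^2=\frac23(\zeta_1^2+\zeta_2^2)$. By Theorem 2, the probability of columnar development converges to
$$\exp\big(-3\tau^2e^{-2s}\big),$$
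which is a Gumbel distribution function in $s$.

### 4.2 Consequences for layer 2/3

In the laminar model of [8], layer 2/3 samples layer 4C through a smooth normalized footprint $J_f$. On a torus, its left-eye drive $\chi_L$ satisfies
$$\chi_L^2(x)=\frac1N\sum_jJ_f(x-x_j)\,\frac{1+u_j}2 .$$
If layer 4C develops a salt-and-pepper map, Lemma 1 gives $\chi_L^2\to1/2$ uniformly, in probability. Almost every neuron of layer 4C is then monocular, yet no OD map is passed to layer 2/3.

In [8], the formation of CO blobs in the core of a column is approximated by a second equation of the form (2.1). There $u$ is the normalized difference between the koniocellular and magnocellular weights, and the lateral kernel is restricted to the core. We do not justify that approximation here. If it is adopted, our theorems apply with $\Sigma$ a connected core with smooth boundary, under the assumptions of Section 2.2. The two pathways then have their own threshold for segregation. The relevant gain is the largest eigenvalue of the restricted kernel, which can only decrease when the core is made smaller.

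## 5 Discussion

In the linearized continuum model, the columnar mode is the fastest growing one for every $g>0$. Theorem 1 shows that this does not decide the adult map. Each neuron stops feeding the mode when it becomes monocular, so the mode has an effective time $\tau$ in which to overcome a handicap of $\sqrt N$. The δ component highlighted in [8] therefore controls whether columns form at all. Above the threshold and at large gain, the final states are equilibria of the classical model without that component.

A large network can reach the threshold by starting from very small weight differences, of size about $N^{-1/(2g)}$, or by having a lateral gain of order $\log N$. Spatially correlated initial weights, such as the filtered noise used in [8], lie outside our assumptions and remove the $\sqrt N$ handicap. Theorem 2 shows that individuals can differ qualitatively without any difference in parameters. Whether this contributes to the variability among squirrel monkeys [3] is an empirical question.

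Several problems remain open. We have not proved column formation when $\eta\to0$ and the gain is bounded but exceeds the weak-coupling bound of Theorem 1(c). The law in the critical window is proved only for positive semidefinite kernels. We do not identify which equilibrium the avalanche selects. Finally, the patch $\Sigma$ is fixed. On a patch that grows with $N$, an avalanche might start at a rare location and then spread.

## References

1. Mrsic-Flogel TD, Hofer SB, Ohki K, Reid RC, Bonhoeffer T, Hübener M. Homeostatic regulation of eye-specific responses in visual cortex during ocular dominance plasticity. *Neuron* 54, 961–972 (2007).
2. Goltstein PM, Laubender D, Bonhoeffer T, Hübener M. A column-like organization for ocular dominance in mouse visual cortex. *Nat. Commun.* 16 (2025).
3. Adams DL, Horton JC. Capricious expression of cortical columns in the primate brain. *Nat. Neurosci.* 6, 113–114 (2003).
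4. Kaschube M. Neural maps versus salt-and-pepper organization in visual cortex. *Curr. Opin. Neurobiol.* 24, 95–102 (2014).
5. Swindale NV. A model for the formation of ocular dominance stripes. *Proc. R. Soc. Lond. B* 208, 243–264 (1980).
6. Miller KD, Keller JB, Stryker MP. Ocular dominance column development: analysis and simulation. *Science* 245, 605–615 (1989).
7. Miller KD, MacKay DJC. The role of constraints in Hebbian learning. *Neural Comput.* 6, 100–126 (1994).
8. Oster AM. Laminar model for the joint development of ocular dominance columns and CO blobs in V1. arXiv:2208.10575 (2022).
9. Chklovskii DB, Koulakov AA. Ocular dominance patterns in mammalian visual cortex: a wire length minimization approach. arXiv:cond-mat/9906206 (1999).
10. Weigand M, Sartori F, Cuntz H. Universal transition from unstructured to structured neural maps. *Proc. Natl. Acad. Sci. USA* 114, E4057–E4064 (2017).
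11. De Masi A, Orlandi E, Presutti E, Triolo L. Glauber evolution with Kac potentials III: spinodal decomposition. *Nonlinearity* 9, 53–114 (1996).
12. Hairer M, Lê K, Rosati T. The Allen–Cahn equation with generic initial datum. *Probab. Theory Relat. Fields* 186, 957–998 (2023).
13. Agmon S, Nirenberg L. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 207–229 (1967).
14. Łojasiewicz S. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, Paris, 87–89 (1963).
15. Brezis H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, Amsterdam (1973).
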